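# A SHORT PROOF OF A CONVERGENCE CRITERION FOR ELLIPTIC HEMIVARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an elliptic hemivariational inequality with solution $u$ on a closed convex subset of a real reflexive Banach space. The operator is strongly monotone, and the locally Lipschitz potential satisfies the usual relaxed monotonicity and smallness conditions. Sofonea and Tarzia proved that, under further assumptions which include continuity conditions on the operator and on the Clarke derivative of the potential, three classes of approximating sequences coincide with the class of all sequences converging to $u$. We give a short proof of their theorem, based on a single convex function attached to $u$. Once $u$ is given, the proof uses only the two continuity conditions among the further assumptions. An example shows that the condition on the Clarke derivative cannot be omitted.

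**Keywords.** Elliptic hemivariational inequality; Convergence criterion; Well-posedness; Mosco convergence.

**2020 Mathematics Subject Classification.** 47J20, 49J40, 49J52.

## 1. INTRODUCTION

Hemivariational inequalities describe equilibrium problems with nonsmooth, possibly nonconvex energies, and they are a standard tool in Contact Mechanics [11, 12]. Their solutions are usually reached by approximation, so it is useful to know which sequences converge to the solution. Well-posedness in the sense of Tykhonov [15] and of Levitin and Polyak [8], studied for hemivariational inequalities in [6, 11, 14], provides sufficient conditions. Necessary and sufficient conditions were obtained in [5] for variational inequalities and in [13] for hemivariational inequalities.

We work in the framework of [13]. Thus $X$ is a real reflexive Banach space with dual $X^*$ and duality pairing $\langle\cdot,\cdot\rangle$. The data are a set $K\subset X$, an operator $A:X\to X^*$, an element $f\in X^*$, and a locally Lipschitz function $j:X\to\mathbb R$ with Clarke directional derivative $j^0$.

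**Problem $\mathscr P$.** *Find $u$ such that*

$$u\in K,\qquad \langle Au,v-u\rangle+j^0(u;v-u)\ge\langle f,v-u\rangle\quad\forall\,v\in K. \tag{1.1}$$

The main result of Sofonea and Tarzia [13, Theorem 4.1] holds under monotonicity, growth and continuity assumptions recalled below. It states that a sequence converges to $u$ if and only if it satisfies the inequality in (1.1) up to a vanishing error and approaches $K$, in any one of three senses. Their proof, the only one we know of the full statement, starts from three lemmas, which rely on a renorming of $X$, the metric projection, and the growth of the subdifferential of $j$. It then shows that weak cluster points solve (1.1), using pseudomonotonicity and a weak upper semicontinuity assumption on $j^0$. Uniqueness gives weak convergence of the whole sequence, and a further step gives strong convergence.

Our aim is to prove the same theorem without these steps. The observation is that one never needs to show that a weak cluster point solves (1.1). It is enough that it belongs to $K$, because the function

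$$\varphi(x)=\langle Au-f,x-u\rangle+j^0(u;x-u)$$

is convex, continuous and nonnegative on $K$. Since $A$ and the first argument of $j^0$ are frozen at $u$, no weak limit is taken in either of them. The same function gives the converse implication in one line.

The ingredients are classical. Using monotonicity to move the operator to a fixed element goes back to Minty [9], and residuals such as $\varphi$ appear in error estimates of Falk type [4, 7]. Sofonea and Xiao [14, Theorem 14] tested with the exact solution to prove Tykhonov well-posedness for sequences lying in $K$, where the term $\varphi(u_n)$ can be discarded. For variational inequalities, a direct estimate under Lipschitz assumptions is given in [5, Theorem 8]. Weak lower semicontinuity is combined with strong monotonicity, at a weak cluster point, in [5, Corollary 13] and [1, Theorem 5]. Our converse implication is that of [13], shortened by subadditivity. What we add is the use of $\varphi$ along sequences outside $K$, which replaces the whole identification of the limit.

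Section 2 lists the standard facts and the assumptions. Section 3 contains the criterion and its proof, and Section 4 gives two examples concerning its hypotheses.

## 2. PRELIMINARIES

We write $\|\cdot\|$ for the norm of $X$, "$\to$" and "$\rightharpoonup$" for strong and weak convergence, and $d(x,K)=\inf_{v\in K}\|x-v\|$.

**Sets and convex functions.** We need the following textbook facts [2, Theorem 3.7, Corollary 3.9, Theorem 3.18].

**Proposition 2.1.** *Closed convex subsets of $X$ are weakly closed, and continuous convex functions on $X$ are weakly lower semicontinuous. Every bounded sequence in the reflexive space $X$ has a weakly convergent subsequence.*

**Definition 2.1** (Mosco [10])**.** For nonempty sets $K_n\subset X$, we write $K_n\xrightarrow{M}K$ if:

(a) every $v\in K$ is the strong limit of a sequence $v_n\in K_n$;

(b) whenever $n_1<n_2<\cdots$, $v_k\in K_{n_k}$ and $v_k\rightharpoonup v$, we have $v\in K$.

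This is the usual definition. In [13], condition (b) is printed for whole sequences but is applied to subsequences. Example 4.2 shows that it must be read as above.

**Locally Lipschitz functions.** The Clarke directional derivative is

$$j^0(x;w)=\limsup_{y\to x,\ \lambda\downarrow0}\frac{j(y+\lambda w)-j(y)}{\lambda},$$

and $\partial j(x)=\{\xi\in X^*:\langle\xi,w\rangle\le j^0(x;w)\ \ \forall\,w\in X\}$. We recall [3, Proposition 2.1.1].

**Proposition 2.2.** *For each $x\in X$, the function $j^0(x;\cdot)$ is finite, positively homogeneous, subadditive and Lipschitz continuous on $X$. Moreover, $j^0$ is upper semicontinuous on $X\times X$.*

**An existence and uniqueness result.** Our standing assumptions are

$$K\text{ is nonempty, closed and convex}, \tag{2.1}$$

$$\langle Ax-Ay,x-y\rangle\ge m_A\|x-y\|^2\quad\forall\,x,y\in X, \tag{2.2}$$

$$j^0(x;y-x)+j^0(y;x-y)\le\alpha_j\|x-y\|^2\quad\forall\,x,y\in X, \tag{2.3}$$

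$$0\le\alpha_j<m_A. \tag{2.4}$$

Recall that $A$ is *pseudomonotone* if it maps bounded sets to bounded sets, and $x_n\rightharpoonup x$ with $\limsup\langle Ax_n,x_n-x\rangle\le0$ implies $\liminf\langle Ax_n,x_n-v\rangle\ge\langle Ax,x-v\rangle$ for all $v\in X$.

**Theorem 2.1** ([12])**.** *Assume (2.1)–(2.4). Assume also that $A$ is pseudomonotone and that, for some $c_0,c_1\ge0$, we have $\|\xi\|_{X^*}\le c_0+c_1\|x\|$ for all $x\in X$ and $\xi\in\partial j(x)$. Then Problem $\mathscr P$ has a unique solution.*

In [13], this theorem supplies the element $u$ to which the criterion refers. That is its only role here, and our proof does not use it.

## 3. A CONVERGENCE CRITERION

Let $u$ be a solution of Problem $\mathscr P$, and set

$$\Phi(x;w)=\langle Ax-f,w\rangle+j^0(x;w)\qquad\forall\,x,w\in X.$$

Following [13], we consider five properties of a sequence $\{u_n\}\subset X$.

$(S_1)$ $\ d(u_n,K)\to0$.

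$(S_2)$ $\ $There exist $w_n\to0$ in $X$ such that $u_n+w_n\in K$ for all $n$.

$(S_3)$ $\ $There exist sets $K_n\xrightarrow{M}K$ such that $u_n\in K_n$ for all $n$.

$(S_4)$ $\ $There exist real numbers $\varepsilon_n\to0$ such that

$$\Phi(u_n;v-u_n)+\varepsilon_n(1+\|v-u_n\|)\ge0\qquad\forall\,v\in K,\ n\in\mathbb N.$$

$(S_5)$ $\ u_n\to u$ in $X$.

For $i\in\{1,2,3\}$, let $\mathscr T_i$ be the set of sequences satisfying $(S_i)$ and $(S_4)$. Let $\mathscr T_{\mathscr P}$ be the set of sequences satisfying $(S_5)$. The two continuity conditions, which are (4.1) and (4.3) in [13], are

$$A:X\to X^*\text{ is continuous}, \tag{3.1}$$

$$\begin{cases}\text{there is a continuous }d_j:\mathbb R_+\to\mathbb R_+\text{ with }d_j(0)=0\text{ such that}\\ j^0(x;w)-j^0(y;w)\le d_j(\|x-y\|)\,\|w\|\quad\forall\,x,y,w\in X.\end{cases} \tag{3.2}$$

**Theorem 3.1.** *Assume (2.1)–(2.4), and let $u$ be a solution of Problem $\mathscr P$. Then:*

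a) $\mathscr T_1=\mathscr T_2\subset\mathscr T_3\subset\mathscr T_{\mathscr P}$.

b) *If (3.1) and (3.2) also hold, then* $\mathscr T_1=\mathscr T_2=\mathscr T_3=\mathscr T_{\mathscr P}$.

*Proof.* Put $m=m_A-\alpha_j>0$, $r_n=\|u_n-u\|$ and $\varphi(x)=\Phi(u;x-u)$. By Proposition 2.2, $\varphi$ is convex and Lipschitz continuous, say with constant $L$. Since $\varphi(u)=0$, we have $|\varphi(u_n)|\le Lr_n$. Inequality (1.1) says that $\varphi\ge0$ on $K$.

*Step i) $(S_5)\Rightarrow(S_1)\Leftrightarrow(S_2)\Rightarrow(S_3)$.* The first implication holds because $u\in K$, and the equivalence follows from the definition of $d(u_n,K)$ as an infimum. Given $(S_2)$, take $K_n=K-w_n$, which contains $u_n$. Each $v\in K$ is the limit of $v-w_n\in K_n$. If $v_k\in K_{n_k}$ and $v_k\rightharpoonup v$, then $K\ni v_k+w_{n_k}\rightharpoonup v$, so $v\in K$. Hence $K_n\xrightarrow{M}K$.

*Step ii) $(S_3)$ and $(S_4)$ imply $(S_5)$.* By (2.2) and (2.3), we have $\Phi(u_n;u-u_n)+\varphi(u_n)\le-mr_n^2$. Taking $v=u$ in $(S_4)$ therefore gives

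$$m r_n^2+\varphi(u_n)\le\varepsilon_n(1+r_n). \tag{3.3}$$

As $\varphi(u_n)\ge-Lr_n$, the sequence $\{r_n\}$ is bounded. Choose a subsequence such that $r_{n_k}\to r:=\limsup r_n$ and $u_{n_k}\rightharpoonup z$. By $(S_3)$ we have $z\in K$, so $\varphi(z)\ge0$. The weak lower semicontinuity of $\varphi$ and (3.3) now yield

$$mr^2\le mr^2+\varphi(z)\le\liminf_{k\to\infty}\big(mr_{n_k}^2+\varphi(u_{n_k})\big)\le0.$$

Thus $r=0$, that is, $u_n\to u$.

*Step iii) Under (3.1) and (3.2), $(S_5)$ implies $(S_4)$.* Let $\delta_n=\|Au_n-Au\|_{X^*}+d_j(r_n)$. Then $\delta_n\to0$, and $\Phi(u;w)\le\Phi(u_n;w)+\delta_n\|w\|$ for all $w\in X$. For $v\in K$, the subadditivity of $\Phi(u;\cdot)$ gives

$$0\le\varphi(v)\le\Phi(u;v-u_n)+\varphi(u_n)\le\Phi(u_n;v-u_n)+\delta_n\|v-u_n\|+Lr_n.$$

So $(S_4)$ holds with $\varepsilon_n=\delta_n+Lr_n$.

Steps i) and ii) prove a). Steps i) and iii) give $\mathscr T_{\mathscr P}\subset\mathscr T_1$, which proves b). $\square$

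We complete the theorem with two comments.

**Remark 3.1.** Theorem 4.1 of [13] is the conclusion of b), stated under the hypotheses of Theorem 2.1, conditions (3.1) and (3.2), and two more conditions:

$$x_n\rightharpoonup x\ \Longrightarrow\ \limsup j^0(x_n;v-x_n)\le j^0(x;v-x)\quad\forall\,v\in X, \tag{3.4}$$

$$j^0(x;w_1)-j^0(x;w_2)\le c_j(\|x\|)\,\|w_1-w_2\|\quad\forall\,x,w_1,w_2\in X, \tag{3.5}$$

for some $c_j:\mathbb R_+\to\mathbb R_+$. It is therefore contained in Theorem 3.1 b). Likewise, part a) contains [13, Theorem 3.1]. The authors of [13] mention that (3.4) could be avoided in that result, but keep it to simplify their argument. The proof above uses neither (3.4) nor (3.5).

**Remark 3.2.** Under the assumptions of part a), inequality (3.3) also gives an error bound. Since $\varphi$ is $L$-Lipschitz and nonnegative on $K$, we have $\varphi(u_n)\ge-L\,d(u_n,K)$. Hence every sequence satisfying $(S_4)$ with $\varepsilon_n\ge0$ obeys

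$$\|u_n-u\|\le\frac{\varepsilon_n}{m}+\sqrt{\frac{\varepsilon_n+L\,d(u_n,K)}{m}}.$$

In particular, weak compactness is needed only for the class $\mathscr T_3$.

## 4. TWO EXAMPLES

At the end of Section 3 of [13], it is asked whether the inclusion $\mathscr T_3\subset\mathscr T_{\mathscr P}$ can be strict under the hypotheses of Theorem 2.1 and (3.4). The first example shows that it can, and that (3.2) cannot be omitted from Theorem 3.1 b).

**Example 4.1.** Let $X=K=\mathbb R$, $Ax=x$, $j(x)=|x|$ and $f=0$. The hypotheses of Theorem 2.1 hold with $m_A=1$ and $\alpha_j=0$, and the solution is $u=0$. Conditions (3.1) and (3.5) are clear, and (3.4) follows from Proposition 2.2 because $X$ is finite-dimensional.

The sequence $u_n=1/n$ converges to $u$. However, the inequality in $(S_4)$ with $v=-1$ reads

$$\varepsilon_n\Big(2+\frac1n\Big)\ge\Big(1+\frac1n\Big)^2,$$

which forces $\varepsilon_n\ge\frac12$. Hence $\{u_n\}\in\mathscr T_{\mathscr P}\setminus\mathscr T_3$.

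The second example explains why subsequences are required in Definition 2.1 (b).

**Example 4.2.** Let $X=\mathbb R$, $K=[0,1]$, $Ax=x$, $j=0$ and $f=2$. All the assumptions of [13, Theorem 4.1] hold, and $u=1$. Put $K_n=[0,1]$ and $u_n=1$ for odd $n$. Put $K_n=[0,2]$ and $u_n=2$ for even $n$.

Condition (a) of Definition 2.1 holds, and every convergent whole sequence $v_n\in K_n$ has its limit in $K$. Moreover, $u_n\in K_n$ and $(S_4)$ holds with $\varepsilon_n=0$. Yet $\{u_n\}$ does not converge. So the inclusion $\mathscr T_3\subset\mathscr T_{\mathscr P}$ would be false if (b) were imposed on whole sequences only.

## REFERENCES

Statement numbers for [1], [5] and [14] refer to the arXiv versions.

[1] P. Bartman-Szwarc, A. Ochal, M. Sofonea, D.A. Tarzia, A new penalty method for elliptic quasivariational inequalities, arXiv:2409.16031, 2024.

[2] H. Brezis, Functional Analysis, Sobolev Spaces and Partial Differential Equations, Springer, New York, 2011.

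[3] F.H. Clarke, Optimization and Nonsmooth Analysis, Wiley, New York, 1983.

[4] R.S. Falk, Error estimates for the approximation of a class of variational inequalities, Math. Comp. 28 (1974), 963-971.

[5] C. Gariboldi, A. Ochal, M. Sofonea, D.A. Tarzia, A convergence criterion for elliptic variational inequalities, Appl. Anal. 103 (2024), 1810-1830; arXiv:2309.04805.

[6] D. Goeleven, D. Mentagui, Well-posed hemivariational inequalities, Numer. Funct. Anal. Optim. 16 (1995), 909-921.

[7] W. Han, M. Sofonea, M. Barboteu, Numerical analysis of elliptic hemivariational inequalities, SIAM J. Numer. Anal. 55 (2017), 640-663.

[8] E.S. Levitin, B.T. Polyak, Convergence of minimizing sequences in conditional extremum problems, Soviet Math. Dokl. 7 (1966), 764-767.

[9] G.J. Minty, Monotone (nonlinear) operators in Hilbert space, Duke Math. J. 29 (1962), 341-346.

[10] U. Mosco, Convergence of convex sets and of solutions of variational inequalities, Adv. Math. 3 (1969), 510-585.

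[11] M. Sofonea, Well-posed Nonlinear Problems. A Study of Mathematical Models of Contact, Birkhäuser, Cham, 2023.

[12] M. Sofonea, S. Migórski, Variational-Hemivariational Inequalities with Applications, CRC Press, Boca Raton, 2017.

[13] M. Sofonea, D.A. Tarzia, Well-posedness and convergence results for elliptic hemivariational inequalities, Appl. Set-Valued Anal. Optim. 7 (2025), 1-21.

[14] M. Sofonea, Y.B. Xiao, Tykhonov well-posedness of elliptic variational-hemivariational inequalities, Electron. J. Differential Equations 2019 (2019), No. 64, 1-19; arXiv:1912.11340.

[15] A.N. Tykhonov, On the stability of functional optimization problems, USSR Comput. Math. Math. Phys. 6 (1966), 631-634.
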